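\documentclass[12pt]{article}

\usepackage{bm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\def\mathP{\mathrm{Pr}}
\def\mathE{\mathrm{E}}
\def\mathR{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\bPhi{\overline{\Phi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Tail Dependence of Normal Mean-Variance Mixtures Beyond Exponential Mixing Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normal mean-variance mixtures provide tractable copula models for spatial extremes. In the presence of skewness, their residual tail dependence coefficient $\eta$ is known when the mixing variable has an exponential tail, as for the generalized hyperbolic distribution. Zhang, Huser, Opitz and Wadsworth asked what happens for other mixing tails, and in the skew-$t$ limit of that distribution. We determine $\eta$ in every dimension and for every skewness vector when the negative log-survival function of the mixing variable is regularly varying, under an extra condition if its exponent is $0$ or $1$. With no assumption on the mixing distribution, we give a necessary and sufficient condition for the tail dependence coefficient to vanish. For positive skewness and Weibull-type mixing, the dependence class changes at Weibull index $1/2$, where a H\"usler--Reiss coefficient appears. For the generalized hyperbolic distribution, we sharpen the known value of $\eta$ to an asymptotic equivalent of the joint tail, with an explicit constant, in any dimension and for unequal skewness. This equivalent extends to the negatively skewed skew-$t$ limit, and we obtain the decay rate of the joint tail for all other signs of the skewness in that limit.
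\end{abstract}

\section{Introduction}
The risk of simultaneous extreme events at several sites is usually assessed by extrapolating a fitted dependence model beyond the range of the data. The outcome depends on how fast the joint tail of the model decays relative to its margins. Since dependence in environmental data often weakens at high levels \citep{WT2012}, this rate is needed for asymptotically independent models as well as for asymptotically dependent ones.

Many tractable models are obtained by randomizing a Gaussian vector. Their tail dependence is well understood for a random scale \citep{Hashorva2010,HOT,EOW} and for a random location \citep{KHG}, and \cite{DGO} treat models in which location and scale are independent. In a \emph{normal mean-variance mixture}, one variable drives both:
\begin{equation}\label{model}
\bm{X}=\bm{\mu}+\bm{\gamma}R+\sqrt{R}\,\bm{W}.
\end{equation}
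Here $\bm{\mu},\bm{\gamma}\in\mathR^d$, the vector $\bm{W}\sim\mathcal{N}_d(\bm{0},\Sigma)$ has a positive definite correlation matrix $\Sigma$, and $R>0$ is independent of $\bm{W}$. The best known example is the generalized hyperbolic (GH) distribution \citep{BN1977}, for which the density of $R$ decays at an exponential rate $\psi/2$.

\cite{ZHOW} proposed the GH copula for spatial extremes. Their main result (Proposition 2.3 of the arXiv version) establishes asymptotic independence of the bivariate GH distribution with $\psi>0$ and gives its residual tail dependence coefficient $\eta$. A variational formula for $\eta$ in dimension $d$, valid for mixing densities $e^{-\psi r/2+o(r)}$ with $\psi>0$, is due to \cite{Tankov}. Both results concern the logarithm of the joint tail. The tail itself was studied by \cite{FS2021} for the bivariate GH and variance-gamma distributions with $\gamma_1=\gamma_2$. \cite{ZHOW} end with two questions on tail behavior: the skew-$t$ limit $\psi=0$, $\bm{\gamma}\neq\bm{0}$, and mixing distributions of which only the tail is specified. For the first, the bivariate tail dependence coefficient $\chi$ can be found in \cite{BV2008} and \cite{FS2010}, but we know of no result on the decay rate when $\chi=0$.

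We address both questions in any dimension. Our main result, Proposition \ref{prop:eta}, gives $\eta$ for every $\bm{\gamma}$ when $h(r)=-\log\mathP(R>r)$ is regularly varying with exponent $\beta$. If $\beta=1$ we require $h(r)/r$ to have a limit in $[0,\infty]$, and if $\beta=0$ and all $\gamma_i<0$ we require a local lower bound on the mass of $R$. For tails heavier than exponential, the answer is governed by the signs of the $\gamma_i$; Table \ref{tab:eta} shows the bivariate case.

\begin{table}[t]
\centering
\caption{The coefficient $\eta$ for $d=2$, correlation $\rho$ and Weibull index $0<\beta<1$}
\begin{tabular}{lc}\toprule
Skewness & $\eta$\\\midrule
$\gamma_1>0,\ \gamma_2>0$ & $1$\\
$\gamma_1=0<\gamma_2$ & $\{1+\beta(1+\beta)^{-1-1/\beta}\}^{-1}$\\
$\gamma_1=\gamma_2=0$ (the known elliptical case) & $\{(1+\rho)/2\}^{\beta/(1+\beta)}$\\
$\gamma_1<0\leq\gamma_2$ & $0$\\
$\gamma_1<0,\ \gamma_2<0$ & $2(1+\rho)\gamma_1\gamma_2/(\gamma_1+\gamma_2)^2$\\
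\bottomrule
\end{tabular}
\label{tab:eta}
\end{table}

Two further results go beyond the logarithmic scale. Proposition \ref{prop:sharp} gives an asymptotic equivalent of the joint tail when the mixing density is a regularly varying function times $e^{-\psi r/2}$, provided that $\psi>0$ or all $\gamma_i<0$. For the GH distribution, this removes both the restriction to two dimensions and the restriction to equal skewness. Proposition \ref{prop:chi} characterizes $\chi=0$ for an arbitrary mixing distribution, through the tail of a single margin, and computes $\chi$ under regularity conditions.

Section 2 sets out the assumptions and proves these three results. Section 3 applies them to the skew-$t$ limit and to Weibull-type mixing, and Section 4 discusses their consequences and limits.

\section{Modeling}
\subsection{The Mixing Distribution}
The copula of (\ref{model}) does not depend on $\bm{\mu}$, so we set $\bm{\mu}=\bm{0}$. Inequalities between vectors hold in every coordinate, $x^+=\max(x,0)$, and $\bm{e}_i$ is the $i$th unit vector. For an index set $I$, we write $\bm{a}_I$ for a subvector, $\Sigma_I$ for a principal submatrix and $\Sigma_I^{-1}$ for its inverse. We put $\rho=\Sigma_{12}$ and denote the standard normal survival function by $\bPhi$. The propositions assume $d\geq2$, while the lemmas also allow $d=1$.

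The tail of $R$ is described by
\[
h(r)=-\log\mathP(R>r),\qquad b(t)=\inf\{r\geq0:h(r)\geq t\}.
\]
We have $b(t)\leq r$ if and only if $h(r)\geq t$, and we may take $R=b(Z)$ with $Z$ standard exponential and independent of $\bm{W}$. We say that $R$ has \emph{Weibull index} $\beta\in[0,\infty)$ if $h$ is finite and regularly varying with exponent $\beta$, that is, $h(cr)/h(r)\to c^\beta$ as $r\to\infty$ for all $c>0$. If $\beta>0$, then $b$ is regularly varying with exponent $1/\beta$ \citep[Theorem 1.5.12]{BGT}. Accordingly, we say that $R$ has Weibull index $\infty$ if $b$ is slowly varying. Pareto and lognormal variables have index $0$, and bounded variables have index $\infty$. We shall use that the convergence defining regular variation is locally uniform in $c\in(0,\infty)$ \citep[Theorem 1.5.2]{BGT}.

Whenever the limit exists, we put
\begin{equation}\label{psi}
\psi=\lim_{r\to\infty}2h(r)/r\in[0,\infty],
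\end{equation}
and then $b(t)/t\to2/\psi$. The limit equals $0$ if $\beta<1$ and $\infty$ if $\beta>1$. For $\psi<\infty$ we sometimes need its local version,
\begin{equation}\label{local}
\log\mathP\{r<R\leq(1+\delta)r\}=-\psi r/2+o(r)\quad\text{for every }\delta>0.
\end{equation}
This is automatic if $0<\psi<\infty$, and also if $\psi=0$ and $R$ has a positive Weibull index, because in both cases $h\{(1+\delta)r\}-h(r)\to\infty$. For exact asymptotics we assume that, for all large $r$, the variable $R$ has a density
\begin{equation}\label{density}
g(r)e^{-\psi r/2},\qquad 0\leq\psi<\infty,\quad g\text{ regularly varying with exponent }\lambda-1.
\end{equation}
This implies (\ref{psi}) and (\ref{local}).

The distribution $\text{GH}_d(\lambda,\kappa,\psi,\bm{\gamma},\bm{\mu},\Sigma)$ corresponds to $g(r)\propto r^{\lambda-1}e^{-\kappa/(2r)}$, $r>0$, so our $\lambda$ and $\psi$ agree with those of \cite{ZHOW}. Condition (\ref{density}) includes the variance-gamma limit ($\kappa=0$, $\lambda>0$) and the skew-$t$ limit ($\psi=0$, $\lambda<0$).

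\subsection{Measures of Tail Dependence}
Each marginal distribution function $F_i$ of $\bm{X}$ is continuous and strictly increasing. Throughout, a level $u\in(0,1)$ is linked to $t>0$ by $1-u=e^{-t}$, and
\[
x_i(t)=F_i^{-1}(u),\qquad P(t)=\mathP\{\bm{X}>\bm{x}(t)\}.
\]
Note that $x_i(t)\to\infty$ as $t\to\infty$. The $d$-variate tail dependence coefficient $\chi$ \citep{CHT} and residual tail dependence coefficient $\eta$ are the limits as $u\to1$ of
\[
\chi_u=e^tP(t),\qquad \eta_u=\frac{t}{-\log P(t)}.
\]
We speak of asymptotic independence when $\chi_u\to0$. For $d>2$ this refers to joint exceedances of all $d$ coordinates; since subvectors of $\bm{X}$ again have the form (\ref{model}), our results also apply to each pair. The original formulation of \cite{LT1996} is the stronger statement
\begin{equation}\label{LT}
P(t)\sim\mathcal{L}\{(1-u)^{-1}\}(1-u)^{1/\eta},\qquad\mathcal{L}\text{ slowly varying},
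\end{equation}
to which we return in Section \ref{sec:sharp}.

\subsection{Residual Tail Dependence of Normal Mean-Variance Mixtures}
The proof in \cite{ZHOW} uses the limit set of a sample cloud \citep{Nolde}, which requires all margins to grow on one scale. This fails in general when $\psi=0$. For a Weibull index in $(0,1)$, we shall see that $x_i(t)$ has order $b(t)$, $\sqrt{tb(t)}$ or $t$ according as $\gamma_i$ is positive, zero or negative. We therefore work with the pair $(R,\bm{W})$, and prepare the main result with three lemmas.

Let $\Lambda(\bm{\theta})=\bm{\theta}^\top\bm{\gamma}+\bm{\theta}^\top\Sigma\bm{\theta}/2$, so that $\mathE(e^{\bm{\theta}^\top\bm{X}}\mid R)=e^{R\Lambda(\bm{\theta})}$. The first two lemmas assume that
\begin{equation}\label{slater}
0<\psi<\infty,\qquad\text{or}\qquad\psi=0\text{ and }\min_i\gamma_i<0.
\end{equation}
There is then a vector $\bm{\theta}^\circ>\bm{0}$ with $\Lambda(\bm{\theta}^\circ)<\psi/2$. Indeed, take it close to $\bm{0}$ in the first case, and close to a small multiple of $\bm{e}_j$, where $\gamma_j<0$, in the second. Define
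\begin{equation}\label{program}
N(\bm{a})=\max\{\bm{\theta}^\top\bm{a}:\bm{\theta}\geq\bm{0},\ \Lambda(\bm{\theta})\leq\psi/2\},\qquad m_i=\frac{1}{\sqrt{\psi+\gamma_i^2}-\gamma_i}.
\end{equation}
The number $m_i$ is defined if $\psi>0$ or $\gamma_i<0$, and $1/m_i$ is then the only positive solution of $\Lambda(\theta\bm{e}_i)=\psi/2$.

\begin{lemma}\label{lem:program}
Assume (\ref{slater}) and let $\bm{a}\geq\bm{0}$, $\bm{a}\neq\bm{0}$. Then $N(\bm{a})>0$, the maximizer $\bm{\theta}$ in (\ref{program}) is unique, and $\Lambda(\bm{\theta})=\psi/2$. With $\bm{v}=\bm{\gamma}+\Sigma\bm{\theta}$ and $I=\{i:\theta_i>0\}$, there is $s>0$ such that $s\bm{v}\geq\bm{a}$ and $s\bm{v}_I=\bm{a}_I$. Writing $\tau=(\psi+\bm{\gamma}_I^\top\Sigma_I^{-1}\bm{\gamma}_I)^{1/2}$, we have
\begin{equation}\label{closed}
s=\frac{(\bm{a}_I^\top\Sigma_I^{-1}\bm{a}_I)^{1/2}}{\tau},\qquad
N(\bm{a})=\tau(\bm{a}_I^\top\Sigma_I^{-1}\bm{a}_I)^{1/2}-\bm{a}_I^\top\Sigma_I^{-1}\bm{\gamma}_I.
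\end{equation}
If $d\geq2$, all $m_i$ are defined and $\bm{a}=\bm{m}$, then $|I|\geq2$ and $N(\bm{m})>1$.
\end{lemma}
\begin{proof}
The feasible set is compact and convex, and $\bm{\theta}^\circ$ is strictly feasible. Hence $N(\bm{a})>0$, and any maximizer satisfies the Karush--Kuhn--Tucker conditions: for some $s\geq0$, we have $s\bm{v}\geq\bm{a}$, $s\bm{v}_I=\bm{a}_I$ and $s\{\Lambda(\bm{\theta})-\psi/2\}=0$. The first condition excludes $s=0$. Thus all maximizers satisfy $\Lambda=\psi/2$, and strict convexity of $\Lambda$ gives uniqueness. Since $\bm{v}_I=\bm{\gamma}_I+\Sigma_I\bm{\theta}_I$, the equation $\Lambda(\bm{\theta})=\psi/2$ reads $\bm{v}_I^\top\Sigma_I^{-1}\bm{v}_I=\tau^2$. Together with $\bm{\theta}_I=\Sigma_I^{-1}(\bm{a}_I/s-\bm{\gamma}_I)$, this gives (\ref{closed}).

Now let $\bm{a}=\bm{m}$ and suppose that $I=\{i\}$, so that $\bm{\theta}=\bm{e}_i/m_i$. For $j\neq i$, strict convexity gives
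\[
0=\Lambda(\bm{e}_j/m_j)-\Lambda(\bm{\theta})>\bm{v}^\top(\bm{e}_j/m_j-\bm{\theta})=v_j/m_j-1/s,
\]
which contradicts $sv_j\geq m_j$. So $|I|\geq2$. The feasible point $\bm{e}_1/m_1$, which has value $1$, is therefore not optimal.
\end{proof}

\begin{lemma}\label{lem:log}
Assume (\ref{psi}), (\ref{local}) and (\ref{slater}). If $t\to\infty$ and $\bm{y}/t\to\bm{a}$, where $\bm{a}\geq\bm{0}$ and $\bm{a}\neq\bm{0}$, then $t^{-1}\log\mathP(\bm{X}>\bm{y})\to-N(\bm{a})$.
\end{lemma}
\begin{proof}
Take $\bm{\theta},\bm{v},s$ from Lemma \ref{lem:program}. For $0<c<1$, convexity gives $\Lambda(c\bm{\theta})\leq c\psi/2$. Hence $\mathP(\bm{X}>\bm{y})\leq e^{-c\bm{\theta}^\top\bm{y}}\,\mathE(e^{c\psi R/2})$, and the expectation is finite. Letting $c\to1$ proves the upper bound.

For the lower bound, let $\bm{w}=\sqrt{s}\,\Sigma\bm{\theta}+\varepsilon\bm{1}_d$ with $\varepsilon>0$, so that $s\bm{\gamma}+\sqrt{s}\,\bm{w}>s\bm{v}\geq\bm{a}$. For small $\delta>0$ and large $t$, the event
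\[
\{st<R\leq(1+\delta)st,\ \|\bm{W}/\sqrt{t}-\bm{w}\|<\delta\}
\]
therefore implies $\bm{X}>\bm{y}$. Its probability is at least $\exp\{-t(\psi s+\bm{w}^\top\Sigma^{-1}\bm{w})/2+o(t)\}$. As $\varepsilon\to0$, the rate tends to $s\{\Lambda(\bm{\theta})+\bm{\theta}^\top\Sigma\bm{\theta}/2\}=s\bm{\theta}^\top\bm{v}=N(\bm{a})$.
\end{proof}

The third lemma allows each margin its own scale. It is a form of the contraction principle of large deviations \citep[Section 4.2]{DZ}, which we prove directly. On $S=[0,\infty)\times\mathR^d$, let $J(z,\bm{w})=z+\bm{w}^\top\Sigma^{-1}\bm{w}/2$, and put $\bm{U}_t=(Z/t,\bm{W}/\sqrt{t})$.

\begin{lemma}\label{lem:contract}
Suppose that $X_i^+=c_i(t)f_{i,t}(\bm{U}_t)$ with $c_i(t)>0$, for $i=1,\dots,d$. Let $f_i:S\to[0,\infty)$ be continuous and not identically zero, with $f_i(kz,\sqrt{k}\bm{w})=k^{\alpha_i}f_i(z,\bm{w})$ for all $k>0$ and some $\alpha_i>0$. Suppose that $\limsup_n f_{i,t_n}(\bm{p}_n)\leq f_i(\bm{p})$ whenever $t_n\to\infty$ and $\bm{p}_n\to\bm{p}=(z,\bm{w})$ in $S$, and that $f_{i,t_n}(\bm{p}_n)\to f_i(\bm{p})$ if $z>0$. Then, with $q_i=\max\{f_i(\bm{p}):J(\bm{p})\leq1\}$,
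\[
x_i(t)/c_i(t)\to q_i,\qquad 1/\eta=\inf\{J(\bm{p}):f_i(\bm{p})\geq q_i\text{ for all }i\}.
\]
\end{lemma}
\begin{proof}
Let $A$ be a nonempty index set, let $y_{i,t}\to y_i>0$ for $i\in A$, and put $M=\inf\{J(\bm{p}):f_i(\bm{p})\geq y_i,\ i\in A\}$. We claim that the sets $B_t=\{\bm{p}:f_{i,t}(\bm{p})>y_{i,t},\ i\in A\}$ satisfy
\begin{equation}\label{claim}
t^{-1}\log\mathP(\bm{U}_t\in B_t)\to-M.
\end{equation}
If $0<L<M$, then $B_t$ is disjoint from the compact set $\{J\leq L\}$ for large $t$. Otherwise a subsequential limit $\bm{p}$ would satisfy $J(\bm{p})\leq L$ and $f_i(\bm{p})\geq y_i$ for $i\in A$. The variable $tJ(\bm{U}_t)$ has a gamma distribution with shape $1+d/2$ and scale $1$, so $\mathP(\bm{U}_t\in B_t)\leq e^{-Lt+o(t)}$.

If $L>M$, choose $\bm{p}$ with $J(\bm{p})<L$ and $f_i(\bm{p})\geq y_i$ for $i\in A$. After a small dilation and a small perturbation, we may assume that these inequalities are strict and that $z>0$. By the convergence assumption, some ball around $\bm{p}$ lies in $B_t\cap\{J<L\}$ for all large $t$. The density of $\bm{U}_t$ is a constant times $t^{1+d/2}e^{-tJ}$, so $\mathP(\bm{U}_t\in B_t)\geq e^{-Lt+o(t)}$. This proves (\ref{claim}).

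For $A=\{i\}$, homogeneity gives $M=(y_i/q_i)^{1/\alpha_i}$, which is below $1$ for $y_i<q_i$ and above $1$ for $y_i>q_i$. Hence $x_i(t)/c_i(t)\to q_i$. Now apply (\ref{claim}) with $A=\{1,\dots,d\}$ and $y_{i,t}=x_i(t)/c_i(t)$.
\end{proof}

The main result involves two Gaussian quadratic programs,
\[
Q=\min\{\bm{w}^\top\Sigma^{-1}\bm{w}:\bm{w}\geq\bm{1}_d\},\qquad
Q_0=\min\{\bm{w}^\top\Sigma^{-1}\bm{w}:w_i\geq1\text{ whenever }\gamma_i=0\}.
\]
For $d=2$ we have $Q=2/(1+\rho)$. Also, $Q_0=0$ if no $\gamma_i$ vanishes and $Q_0=1$ if exactly one does.

\begin{proposition}\label{prop:eta}
Let $\bm{X}$ be given by (\ref{model}), and suppose that the limit (\ref{psi}) exists.
\begin{enumerate}
\item[(i)] If $\psi=\infty$ or $\bm{\gamma}=\bm{0}$, and $R$ has Weibull index $\beta\in[0,\infty]$, then $\eta=Q^{-\beta/(1+\beta)}$, read as $1/Q$ for $\beta=\infty$.
\item[(ii)] If $0<\psi<\infty$, or if $\psi=0$, $\bm{\gamma}<\bm{0}$ and (\ref{local}) holds, then $\eta=1/N(\bm{m})<1$.
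\item[(iii)] Let $\psi=0$, $\bm{\gamma}\geq\bm{0}$ and $\bm{\gamma}\neq\bm{0}$, and let $R$ have Weibull index $\beta\in[0,1]$. If $\beta=0$, then $\eta=1$. If $\beta>0$, then, with $K_\beta=(1+\beta)^{1+1/\beta}$,
\[
\frac1\eta=\begin{cases}1+\beta Q_0/K_\beta,&Q_0\leq K_\beta,\\[2pt] Q_0^{\beta/(1+\beta)},&Q_0>K_\beta.\end{cases}
\]
\item[(iv)] If $\psi=0$ and $\min_i\gamma_i<0\leq\max_i\gamma_i$, then $\eta=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We begin with (ii). Lemma \ref{lem:log}, applied to $X_i$ alone, gives $\log\mathP(X_i>x)\sim-x/m_i$. Thus $\bm{x}(t)/t\to\bm{m}$, and the same lemma applied to $\bm{X}$ gives $1/\eta=N(\bm{m})$. This exceeds $1$ by Lemma \ref{lem:program}.

For (iv), choose $i$ with $\gamma_i\geq0$. For every $L>0$,
\[
\mathP(X_i>Lt)\geq\mathP(R>L^2t)\,\bPhi(\sqrt{t})=e^{-t/2+o(t)},
\]
so $x_i(t)/t\to\infty$. Condition (\ref{slater}) holds, and $\mathE\exp(\bm{X}^\top\bm{\theta}^\circ)\leq1$. Since $\bm{x}(t)>\bm{0}$ for large $t$, Markov's inequality gives $P(t)\leq\exp\{-\theta_i^\circ x_i(t)\}$. Hence $\eta=0$.

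Next consider (i) and (iii) with $\beta>0$, and put $\xi=1/\beta\in[0,\infty)$ and $b_t(z)=b(tz)/b(t)$. If $t_n\to\infty$ and $z_n\to z>0$, then $b_{t_n}(z_n)\to z^\xi$. If $z_n\to0$, monotonicity of $b$ gives $\limsup_n b_{t_n}(z_n)\leq0^\xi$, where $0^0=1$. We apply Lemma \ref{lem:contract} with two kinds of coordinates. If $\psi=\infty$ or $\gamma_i=0$, take $c_i(t)=\sqrt{tb(t)}$ and
\[
f_{i,t}(z,\bm{w})=\Big\{\gamma_i\sqrt{b(t)/t}\;b_t(z)+\sqrt{b_t(z)}\,w_i\Big\}^+,\qquad f_i(z,\bm{w})=z^{\xi/2}w_i^+.
\]
The hypotheses hold because $\gamma_i\sqrt{b(t)/t}\to0$. Here $q_i=\sqrt{2a}$ with $a=\max_{0\leq z\leq1}z^\xi(1-z)$, so $a=\beta/K_\beta$ for $\beta<\infty$ and $a=1$ for $\beta=\infty$. If $\psi=0$ and $\gamma_i>0$, take $c_i(t)=\gamma_ib(t)$ and
\[
f_{i,t}(z,\bm{w})=\Big\{b_t(z)+\gamma_i^{-1}\sqrt{t/b(t)}\sqrt{b_t(z)}\,w_i\Big\}^+,\qquad f_i(z,\bm{w})=z^\xi.
\]
The hypotheses hold because $t/b(t)\to0$ and $\xi\geq1$. Here $q_i=1$, so that
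\begin{equation}\label{posquant}
x_i(t)\sim\gamma_ib(t).
\end{equation}
Minimizing $J$ first over $\bm{w}$, we obtain
\[
1/\eta=\inf_{z>0}(z+aQz^{-\xi})\ \text{ in case (i)},\qquad
1/\eta=\inf_{z\geq1}(z+aQ_0z^{-\xi})\ \text{ in case (iii)}.
\]
For $\beta=\infty$, the first infimum is $Q$. For $\beta<\infty$ and $q>0$, the convex function $z+aqz^{-\xi}$ has its minimum $q^{\beta/(1+\beta)}$ at $z=(q/K_\beta)^{\beta/(1+\beta)}$. This proves (i). It also proves (iii), where the infimum is attained at $z=1$ if $Q_0\leq K_\beta$.

It remains to treat (i) and (iii) with $\beta=0$; in both cases $\bm{\gamma}\geq\bm{0}$. Put $t'=t+1$ and $r=b(t')$. Each of the events $\{R>r\}$ and $\{W_i>\sqrt{2t'}\}$ has probability at most $e^{-t'}<e^{-t}/2$, so $x_i(t)\leq\gamma_ir+\sqrt{2t'r}$. For $0<\varepsilon<1$ it follows that
\[
P(t)\geq\mathP(R>r/\varepsilon^2)\,\mathP(\bm{W}>\varepsilon\sqrt{2t'}\,\bm{1}_d)=\exp\{-h(r/\varepsilon^2)-\varepsilon^2Qt+o(t)\}.
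\]
Slow variation gives $h(r/\varepsilon^2)\sim h(r/2)<t'$. Thus $\limsup1/\eta_u\leq1+\varepsilon^2Q$. As $\eta_u\leq1$ and $\varepsilon$ is arbitrary, $\eta=1$.
\end{proof}

Two special cases recover known values. For $\bm{\gamma}=\bm{0}$, part (i) is the formula for elliptical distributions \citep{Hashorva2010,HOT}. For $0<\psi<\infty$, part (ii) is a dual form of the result of \cite{Tankov}, without the assumption of a density. When $d=2$, Lemma \ref{lem:program} forces $I=\{1,2\}$, and (\ref{closed}) becomes the formula of \cite{ZHOW}.

For $d=2$, $\psi=0$ and $\bm{\gamma}<\bm{0}$, we have $m_i=1/(2|\gamma_i|)$. With $c=(\gamma_1/\gamma_2+\gamma_2/\gamma_1)/2$, formula (\ref{closed}) gives
\[
N(\bm{m})=\frac{c-\rho}{1-\rho^2}+\frac{1-\rho c}{1-\rho^2}=\frac{1+c}{1+\rho},
\]
that is,
\begin{equation}\label{negeta}
\eta=\frac{1+\rho}{2}\cdot\frac{4\gamma_1\gamma_2}{(\gamma_1+\gamma_2)^2}.
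\end{equation}
This is the Gaussian coefficient, reduced by a factor that depends only on $\gamma_1/\gamma_2$. It is the same for all mixing distributions with $\psi=0$ that satisfy (\ref{local}).

\subsection{Exact Joint Tail Asymptotics}\label{sec:sharp}
We now establish the expansion (\ref{LT}) under (\ref{density}). The method is an exponential change of measure followed by Laplace's method. The division of the coordinates into active, weakly active and inactive ones follows the analysis of Brownian motion hitting an orthant by \cite{DHJR}.

With the notation of Lemma \ref{lem:program}, let $k=|I|$ and $I'=\{j\notin I:sv_j=a_j\}$, and let $\varphi_I$ be the density of $\bm{W}_I$. Define
\begin{equation}\label{D}
D(\bm{a})=\frac{s^{\lambda-(k+1)/2}}{\prod_{i\in I}\theta_i}\int_{\mathR}\varphi_I(\zeta\bm{v}_I)\,\mathP(\bm{W}_{I'}>\zeta\bm{v}_{I'}\mid\bm{W}_I=\zeta\bm{v}_I)\,d\zeta\in(0,\infty).
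\end{equation}
If $I'$ is empty, the probability is $1$ and the integral equals $(2\pi)^{(1-k)/2}|\Sigma_I|^{-1/2}/\tau$.

\begin{lemma}\label{lem:sharp}
Assume (\ref{density}) and (\ref{slater}), and let $\bm{a}\geq\bm{0}$, $\bm{a}\neq\bm{0}$. If $t\to\infty$ and $\bm{y}=t\bm{a}+o(\sqrt{t})$, then
\[
\mathP(\bm{X}>\bm{y})\sim D(\bm{a})\,t^{(1-k)/2}g(t)\,e^{-\bm{\theta}^\top\bm{y}}.
\]
\end{lemma}
\begin{proof}
Let $0<\varepsilon<s<L$. Strict convexity gives $\Lambda(2\bm{\theta})>0$ and $\delta:=\psi/2-\Lambda(\bm{\theta}/2)>0$. By Markov's inequality conditionally on $R$, for large $t$,
\begin{align*}
\mathP(\bm{X}>\bm{y},R\leq\varepsilon t)&\leq\exp\{\varepsilon t\Lambda(2\bm{\theta})-2\bm{\theta}^\top\bm{y}\},\\
\mathP(\bm{X}>\bm{y},R>Lt)&\leq e^{-\bm{\theta}^\top\bm{y}/2}\int_{Lt}^\infty g(r)e^{-\delta r}\,dr.
\end{align*}
Since $\bm{\theta}^\top\bm{y}\sim tN(\bm{a})$, we can fix $\varepsilon$ and $L$ so that both bounds are exponentially small relative to $e^{-\bm{\theta}^\top\bm{y}}$.

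The $\mathcal{N}_d(r\bm{\gamma},r\Sigma)$ density at $\bm{x}$ equals $e^{\psi r/2-\bm{\theta}^\top\bm{x}}$ times the $\mathcal{N}_d(r\bm{v},r\Sigma)$ density, and $\bm{\theta}^\top\bm{x}$ depends only on $\bm{x}_I$. Write $\bm{x}_I=\bm{y}_I+\bm{z}$ and $\bm{w}=(\bm{y}_I+\bm{z}-r\bm{v}_I)/\sqrt{r}$. Then $e^{\bm{\theta}^\top\bm{y}}\,\mathP(\bm{X}>\bm{y},\varepsilon t<R\leq Lt)$ equals
\[
\int_{(0,\infty)^k}e^{-\bm{\theta}_I^\top\bm{z}}\int_{\varepsilon t}^{Lt}\frac{g(r)}{r^{k/2}}\,\varphi_I(\bm{w})\,
\mathP\Big(W_j>\frac{y_j-rv_j}{\sqrt{r}},\ j\notin I\ \Big|\ \bm{W}_I=\bm{w}\Big)\,dr\,d\bm{z}.
\]
As $N(\bm{a})>0$, some $i\in I$ has $v_i=a_i/s>0$. In the inner integral substitute
\[
r=(y_i+z_i)/v_i-\zeta\sqrt{st},
\]
and divide the whole expression by $t^{(1-k)/2}g(t)$. On $[\varepsilon t,Lt]$, the ratio $g(r)/g(t)$ is bounded and $|w_i|\geq v_i|\zeta|\sqrt{s/L}$. The integrand is therefore at most a constant times $\exp\{-\bm{\theta}_I^\top\bm{z}-sv_i^2\zeta^2/(2L)\}$, which is integrable.

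For fixed $(\bm{z},\zeta)$ we have $r=st-\zeta\sqrt{st}+o(\sqrt{t})$. Hence $g(r)/g(t)\to s^{\lambda-1}$ and $\bm{w}\to\zeta\bm{v}_I$. Moreover, $(y_j-rv_j)/\sqrt{r}$ tends to $\zeta v_j$ for $j\in I'$ and to $-\infty$ for $j\notin I\cup I'$. Dominated convergence gives the limit (\ref{D}).
\end{proof}

\begin{proposition}\label{prop:sharp}
Assume (\ref{density}), with $\psi>0$ or $\bm{\gamma}<\bm{0}$. Let $\bm{\theta}$, $I$ and $k=|I|$ correspond to $\bm{a}=\bm{m}$, so that $1/\eta=\bm{\theta}^\top\bm{m}$. For every $\bm{\omega}\in(0,\infty)^d$, as $u\to1$,
\[
\mathP\{F_i(X_i)>1-\omega_i(1-u),\ i=1,\dots,d\}\sim C\,t^{(1-k)/2}g(t)^{1-1/\eta}(1-u)^{1/\eta}\prod_{i\in I}\omega_i^{\theta_im_i},
\]
where $t=-\log(1-u)$ and
\[
C=D(\bm{m})\prod_{i\in I}D_i^{-\theta_im_i},\qquad D_i=\bigg(\frac{m_i}{\sqrt{\psi+\gamma_i^2}}\bigg)^{\lambda}.
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:sharp} to $X_i$ alone, with $a=m_i$. Then $\theta=1/m_i$, $v=(\psi+\gamma_i^2)^{1/2}$ and $s=m_i/v$, so
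\[
\mathP(X_i>m_it)\sim D_i\,g(t)e^{-t}.
\]
Define $t_i$ by $\mathP(X_i>m_it_i)=\omega_ie^{-t}$. Then $t_i\sim t$, hence $g(t_i)\sim g(t)$, and therefore
\[
t_i=t+\log\{D_i\,g(t)/\omega_i\}+o(1)=t+O(\log t).
\]
Lemma \ref{lem:sharp} thus applies to $\bm{X}$ with $y_i=m_it_i$, and
\[
e^{-\bm{\theta}^\top\bm{y}}\sim e^{-t/\eta}g(t)^{-1/\eta}\prod_{i\in I}(\omega_i/D_i)^{\theta_im_i}.\qedhere
\]
\end{proof}

For the GH distribution, $g(r)\sim g_0r^{\lambda-1}$, where $g_0$ is the normalizing constant of the mixing density. So whenever $\psi>0$ or $\bm{\gamma}<\bm{0}$, the expansion (\ref{LT}) holds with
\begin{equation}\label{GHL}
\mathcal{L}(x)=C\,g_0^{1-1/\eta}\,(\log x)^{(1-\lambda)(1/\eta-1)-(k-1)/2}.
\end{equation}
When $d=2$ we always have $k=2$ and $D(\bm{m})=s^{\lambda-3/2}/\{\tau\theta_1\theta_2\sqrt{2\pi(1-\rho^2)}\}$. The parameters $\lambda$ and $\kappa$ have no effect on $\eta$. Formula (\ref{GHL}) shows that $\lambda$ enters the power of the logarithm, while $\kappa$ enters only the constant.

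\subsection{The Boundary of Asymptotic Independence}
When $\eta=1$, Proposition \ref{prop:eta} leaves the dependence class open. We now decide whether $\chi_u\to0$ without any assumption on $R$. To evaluate positive limits we use $G(y)=\mathP(\sqrt{R}>y)$, $y\in\mathR$, and the condition that $G$ is positive and
\begin{equation}\label{sqrt}
\lim_{y\to\infty}G(y+z)/G(y)=e^{-cz}\quad\text{for all }z>0,\text{ where }c\in[0,\infty].
\end{equation}
The role of $\sqrt{R}$ is familiar from the univariate theory of processes sampled at heavy-tailed times \citep{AKS}. Part (ii) below uses the dominated convergence argument of \cite{Breiman}, as is standard for scale and location mixtures \citep{HOT,KHG,EOW}, and is known for $\bm{\gamma}=\bm{0}$.

\begin{proposition}\label{prop:chi}
Let $\bm{X}$ be given by (\ref{model}) with an arbitrary $R>0$, and label the coordinates so that $\gamma_1=\min_i\gamma_i$.
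\begin{enumerate}
\item[(i)] We have $\chi_u\to0$ if and only if one of the following holds, with limits taken as $x\to\infty$:
\[
\gamma_1<0;\qquad
\gamma_1=0\text{ and }\frac{1-F_1(2x)}{1-F_1(x)}\to0;\qquad
\gamma_1>0\text{ and }\frac{1-F_1(x+\sqrt{x})}{1-F_1(x)}\to0.
\]
\item[(ii)] Suppose either that $\gamma_1>0$ and (\ref{sqrt}) holds with $c<\infty$, or that $\gamma_1=0$ and $\mathP(R>r)$ is regularly varying with exponent $-\alpha<0$, in which case (\ref{sqrt}) holds with $c=0$. Then
\[
\chi=\mathE\Big\{\min_i\frac{T_i}{\mathE(T_i)}\Big\}>0,\qquad
T_i=\begin{cases}\exp\{cW_i/(2\gamma_i)\},&\gamma_i>0,\\ (W_i^+)^{2\alpha},&\gamma_i=0.\end{cases}
\]
\item[(iii)] If $\gamma_1>0$ and (\ref{sqrt}) holds with $c=\infty$, then $\chi=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $t$ so large that all $x_i=x_i(t)$ are positive. Put $a_i(r)=x_i/\sqrt{r}-\gamma_i\sqrt{r}$ and $A_i=a_i(R)$. Then $\{X_i>x_i\}=\{W_i>A_i\}$ and $\mathE\{\bPhi(A_i)\}=e^{-t}$. We first show that $\chi_u\to0$ is equivalent to
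\begin{equation}\label{star}
\mathP(A_1\leq M)=o(e^{-t})\quad\text{for every }M\geq1.
\end{equation}

Assume (\ref{star}), and let
\[
\varepsilon(M)=\sup_{a>M,\ a'\in\mathR}\frac{\mathP(W_1>a,W_2>a')}{\bPhi(a)+\bPhi(a')}.
\]
If $a'\leq M/2$, the ratio is at most $\bPhi(M)/\bPhi(M/2)$. Otherwise $z=\min(a,a')>M/2$, and the ratio is at most $\mathP(W_1+W_2>2z)/\bPhi(z)=\bPhi\{z\sqrt{2/(1+\rho)}\}/\bPhi(z)$. Thus $\varepsilon(M)\to0$ as $M\to\infty$. Conditioning on $R$ gives $\chi_u\leq e^t\,\mathP(A_1\leq M)+2\varepsilon(M)$, so $\chi_u\to0$. If $\gamma_1<0$, then $A_1\geq2\sqrt{|\gamma_1|x_1}\to\infty$ and (\ref{star}) always holds. From now on let $\gamma_1\geq0$, so that each $a_i$ is continuous and decreasing.

For the converse, we claim that for every $j$,
\begin{equation}\label{compare}
\mathP(A_1\leq M)\leq(1+1/\Delta)\,\mathP(A_j\leq M+1),\qquad\Delta=\bPhi(M)-\bPhi(M+1).
\end{equation}
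Let $B=\{r>0:a_1(r)\leq M,\ a_j(r)>M+1\}$. If $B$ is empty, the claim is clear. Otherwise fix $r_0\in B$. The function
\[
\sqrt{r}\,\{a_j(r)-a_1(r)\}=x_j-x_1-(\gamma_j-\gamma_1)r
\]
is nonincreasing and is positive at $r_0$. So $a_j(r)<a_1(r)$ implies $r>r_0$, and hence $a_j(r)<a_1(r_0)\leq M$. The variable $Y=\bPhi(A_1)-\bPhi(A_j)$ has mean zero, and therefore
\[
\Delta\,\mathP(R\in B)\leq\mathE(Y^+)=\mathE\{(-Y)^+\}\leq\mathP(A_j<A_1)\leq\mathP(A_j\leq M).
\]
This proves (\ref{compare}). The events $\{A_j\leq M+1\}$ have the form $\{R\geq r_j\}$, so they are nested. It follows that
\[
P(t)\geq\mathP\{\bm{W}>(M+1)\bm{1}_d\}\,\min_j\mathP(A_j\leq M+1).
\]
By (\ref{compare}), $\chi_u\to0$ then implies (\ref{star}).

To complete (i), write $x=x_1$, which ranges over all large numbers as $t$ does. Let $x'=2x$ if $\gamma_1=0$ and $x'=x+\sqrt{x}$ if $\gamma_1>0$, and put $A'=x'/\sqrt{R}-\gamma_1\sqrt{R}$. In the first case $A'=2A_1$. In the second case $A'=A_1+\sqrt{x/R}$, where $R<x/\gamma_1$ on $\{A_1>M\}$ and, for large $x$, $R\geq x/(2\gamma_1)$ on $\{A_1\leq M\}$. In both cases there are thus a constant $M'$, and a constant $\delta>0$ not depending on $M$, such that $A'\leq M'$ on $\{A_1\leq M\}$ and $A'\geq A_1+\delta$ on $\{A_1>M\}$. Since $\bPhi(a+\delta)\leq e^{-\delta a}\bPhi(a)$, we get
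\[
\bPhi(M')\,\mathP(A_1\leq M)\leq1-F_1(x')\leq\mathP(A_1\leq M)+e^{-\delta M}e^{-t}.
\]
Hence (\ref{star}) is equivalent to $1-F_1(x')=o\{1-F_1(x)\}$.

For (ii), note that $X_i>x_i$ if and only if $\sqrt{R}>\sigma_i(W_i)$, where
\begin{equation}\label{sigma}
\sigma_i(w)=\Big(y_i^2+\frac{w^2}{4\gamma_i^2}\Big)^{1/2}-\frac{w}{2\gamma_i},\qquad y_i=\sqrt{x_i/\gamma_i},\qquad\text{if }\gamma_i>0,
\end{equation}
and $\sigma_i(w)=y_i/w^+\in(0,\infty]$ with $y_i=x_i$ if $\gamma_i=0$. Put $T_{i,t}=G\{\sigma_i(W_i)\}/G(y_i)$. Conditioning on $\bm{W}$ gives
\begin{equation}\label{chirep}
e^{-t}=G(y_i)\,\mathE(T_{i,t}),\qquad\chi_u=\mathE\Big\{\min_i\frac{T_{i,t}}{\mathE(T_{i,t})}\Big\}.
\end{equation}
It suffices to show that $T_{i,t}\to T_i$ in $L^1$.

Let $\gamma_i>0$ and $V_i=W_i/(2\gamma_i)$. Then $\sigma_i(W_i)-y_i\to-V_i$. By monotonicity, (\ref{sqrt}) holds locally uniformly in $z\in\mathR$, so $T_{i,t}\to T_i$ pointwise. Also $L=\sup_{y\in\mathR}G(y-1)/G(y)$ is finite and $\sigma_i(W_i)\geq y_i-|V_i|$. Hence $T_{i,t}\leq L^{1+|V_i|}$, which is integrable. If $\gamma_i=0$, then $G$ is regularly varying with exponent $-2\alpha$, which gives pointwise convergence. With $L=\sup_{y>0}G(y/2)/G(y)<\infty$, an integrable bound is $L^{1+\log_2\max(W_i,1)}$. This proves (ii).

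For (iii), the function $\sigma_1$ is strictly decreasing, so
\[
\mathP(A_1\leq M)=\mathP\{\sqrt{R}\geq\sigma_1(M)\}\leq G\{\sigma_1(M+1)\},\qquad e^{-t}\geq\bPhi(M+2)\,G\{\sigma_1(M+2)\}.
\]
As $\sigma_1(M+1)-\sigma_1(M+2)\to1/(2\gamma_1)$, condition (\ref{sqrt}) with $c=\infty$ yields (\ref{star}).
\end{proof}

By part (i), asymptotic independence is decided by the mixing distribution and the smallest skewness parameter. It does not depend on $\Sigma$, on the other skewness parameters or on the dimension.

\section{Applications}
\subsection{Skew-$t$ Example}
We first treat the limiting case left open by \cite{ZHOW}. For $\psi=0$ and $\alpha=-\lambda>0$, the GH mixing variable is inverse gamma, with
\[
\mathP(R>r)\sim\frac{(\kappa/2)^\alpha}{\Gamma(\alpha+1)}\,r^{-\alpha},\qquad b(t)\sim\frac{\kappa}{2}\{\Gamma(\alpha+1)(1-u)\}^{-1/\alpha}.
\]

\begin{proposition}\label{prop:skewt}
Let $\bm{X}\sim\mathrm{GH}_d(-\alpha,\kappa,0,\bm{\gamma},\bm{\mu},\Sigma)$ with $\alpha,\kappa>0$, and let $N$ be given by (\ref{program}) with $\psi=0$.
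\begin{enumerate}
\item[(i)] If $\bm{\gamma}\geq\bm{0}$, then $\chi>0$ is given by Proposition \ref{prop:chi}(ii) with $c=0$. In particular, $\chi=1$ if $\bm{\gamma}>\bm{0}$.
\item[(ii)] If $\bm{\gamma}<\bm{0}$, then (\ref{LT}) holds with $\eta=1/N(\bm{m})\in(0,1)$, $m_i=1/(2|\gamma_i|)$, and $\mathcal{L}$ as in (\ref{GHL}). For $d=2$, the coefficient is (\ref{negeta}).
\item[(iii)] If $\min_i\gamma_i<0\leq\max_i\gamma_i$, then $\eta=0$ and
\[
-\log P(t)\sim\begin{cases}N(\bm{\gamma}^+)\,b(t),&\max_i\gamma_i>0,\\ N(\bm{n})\sqrt{b(t)},&\max_i\gamma_i=0,\end{cases}
\]
where $n_i=[\mathE\{(W_1^+)^{2\alpha}\}]^{1/(2\alpha)}$ if $\gamma_i=0$, and $n_i=0$ otherwise.
\end{enumerate}
\end{proposition}
\begin{proof}
Parts (i) and (ii) follow from Propositions \ref{prop:chi} and \ref{prop:sharp}. For (iii), the first identity in (\ref{chirep}) and the convergence $\mathE(T_{i,t})\to\mathE(T_i)$ concern a single margin, so they hold for each $i$ with $\gamma_i\geq0$. They give $x_i(t)\sim\gamma_ib(t)$ if $\gamma_i>0$, and $x_i(t)\sim n_i\sqrt{b(t)}$ if $\gamma_i=0$. If $\gamma_i<0$, then Lemma \ref{lem:log} gives $x_i(t)\sim m_it=o\{\sqrt{b(t)}\}$. Hence $\bm{x}(t)/b(t)\to\bm{\gamma}^+$ in the first case and $\bm{x}(t)/\sqrt{b(t)}\to\bm{n}$ in the second. Now apply Lemma \ref{lem:log} with $b(t)$ or $\sqrt{b(t)}$ in place of $t$.
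\end{proof}

For $d=2$, the values of $\chi$ go back to \cite{BV2008} and \cite{FS2010}; the contribution of Proposition \ref{prop:skewt} lies in the rates in (ii) and (iii). If $d=2$ and $\gamma_1\geq0>\gamma_2$, the maximizer for $\bm{a}=\bm{e}_1$ has $I=\{1,2\}$, because $N(\bm{e}_1)>0$ and $\Lambda(\theta\bm{e}_1)>0$ for $\theta>0$. The constants in (iii) then follow by homogeneity from
\[
N(\bm{e}_1)=\frac{\sqrt{\gamma_1^2-2\rho\gamma_1\gamma_2+\gamma_2^2}-\gamma_1+\rho\gamma_2}{1-\rho^2}.
\]
In this case joint exceedances become rarer than any power of $1-u$, however close $\rho$ is to $1$.

\subsection{Weibull Example}
Now let $\bm{\gamma}>\bm{0}$ and
\begin{equation}\label{weibull}
\mathP(R>r)\sim C_0\,r^{\nu}\exp(-\delta r^\beta),\qquad C_0,\delta,\beta>0,\quad\nu\in\mathR.
\end{equation}
Put $V_i=W_i/(2\gamma_i)$ and $\Omega_{ij}=\Var(V_i-V_j)$. Condition (\ref{sqrt}) holds with $c=0$, $c=\delta$ or $c=\infty$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$. So $\chi=1$ for $\beta<1/2$. For $\beta=1/2$, the coefficient $\chi$ is that of the model of \cite{HR} with variogram matrix $\delta^2\Omega$. In two dimensions,
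\[
\chi=2\,\bPhi\bigg(\frac{\delta}{4}\sqrt{\frac{1}{\gamma_1^2}-\frac{2\rho}{\gamma_1\gamma_2}+\frac{1}{\gamma_2^2}}\bigg).
\]
For $\beta\geq1$, Proposition \ref{prop:eta} gives $\eta<1$. In the remaining range $1/2<\beta<1$ we have $\chi=0$ and $\eta=1$, so neither coefficient describes the decay of $\chi_u$. The last result supplies this rate.

\begin{proposition}\label{prop:weibull}
If $\bm{\gamma}>\bm{0}$ and (\ref{weibull}) holds with $1/2<\beta<1$, then, as $u\to1$,
\[
-\log\chi_u\sim\beta^2\delta^{1/\beta}\Big(\max_{\bm{\pi}}\bm{\pi}^\top\Omega\bm{\pi}\Big)\{-\log(1-u)\}^{2-1/\beta},
\]
where $\bm{\pi}$ ranges over the probability vectors in $\mathR^d$. For $d=2$, the maximum is $\Omega_{12}/2$.
\end{proposition}
\begin{proof}
We use (\ref{sigma}) and (\ref{chirep}). By (\ref{posquant}), $y_i\sim(t/\delta)^{1/(2\beta)}$. Put $\ell=2\beta\delta(t/\delta)^{1-1/(2\beta)}$. Then $\ell\sim2\beta\delta y_i^{2\beta-1}$, so $\ell\to\infty$ and $\ell=o(y_i)$. Define
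\[
H_{i,t}(\bm{w})=\ell^{-2}\log\frac{G\{\sigma_i(\ell w_i)\}}{G(y_i)},\qquad\text{so that}\quad T_{i,t}=\exp\{\ell^2H_{i,t}(\bm{W}/\ell)\}.
\]
Locally uniformly in $\bm{w}$, we have $\sigma_i(\ell w_i)=y_i-\ell w_i/(2\gamma_i)+o(\ell)$. Since $G(y)\sim C_0y^{2\nu}\exp(-\delta y^{2\beta})$, it follows that $H_{i,t}(\bm{w})\to w_i/(2\gamma_i)$ locally uniformly. For large $t$ we also have $G(y-1)/G(y)\leq e^{2\ell}$ for all $y\leq y_i$. As $\sigma_i(\ell w_i)\geq y_i-\ell|w_i|/(2\gamma_i)$, this gives $H_{i,t}(\bm{w})\leq1+|w_i|/\gamma_i$.

If functions $H_t$ converge locally uniformly to a continuous $H$ and are bounded above by a fixed multiple of $1+\|\bm{w}\|$, then Laplace's method gives
\[
\ell^{-2}\log\mathE\exp\{\ell^2H_t(\bm{W}/\ell)\}\to\max_{\bm{w}}\{H(\bm{w})-\bm{w}^\top\Sigma^{-1}\bm{w}/2\};
\]
the linear bound makes the Gaussian integral outside a large ball negligible. Taking $H_t=H_{i,t}$ shows that $\ell^{-2}\log\mathE(T_{i,t})\to\Var(V_i)/2$. Next take $H_t=\min_i\{H_{i,t}-\ell^{-2}\log\mathE(T_{i,t})\}$. By (\ref{chirep}) and the minimax theorem,
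\begin{align*}
\ell^{-2}\log\chi_u&\to\max_{\bm{w}}\min_{\bm{\pi}}\bigg[\sum_i\pi_i\Big\{\frac{w_i}{2\gamma_i}-\frac{\Var(V_i)}{2}\Big\}-\frac{\bm{w}^\top\Sigma^{-1}\bm{w}}{2}\bigg]\\
&=\frac12\min_{\bm{\pi}}\Big\{\Var(\bm{\pi}^\top\bm{V})-\sum_i\pi_i\Var(V_i)\Big\}=-\frac14\max_{\bm{\pi}}\bm{\pi}^\top\Omega\bm{\pi}.
\end{align*}
Finally, $\ell^2=4\beta^2\delta^{1/\beta}t^{2-1/\beta}$.
\end{proof}

\section{Discussion}
Among mixing variables with a Weibull index, the GH distribution with $\psi>0$ lies on the border between two regimes. For lighter mixing tails, skewness has no effect on $\eta$. For heavier tails, the signs of the skewness parameters can move $\eta$ from $0$ to $1$.

Two consequences concern spatial models with a common skewness parameter at all sites. With positive skewness and Weibull-type mixing of index $1/2$, the model is asymptotically dependent, and $\chi$ decreases with the Gaussian correlation. With negative skewness, the skew-$t$ copula has the bivariate coefficient $\eta=(1+\rho)/2$. It therefore reaches the near-independence value $1/2$ at $\rho=0$, whereas the elliptical GH copula with $\psi>0$ has $\eta=1/\sqrt{2}$ there, a limitation noted by \cite{ZHOW}. Some dependence remains, since by (\ref{GHL}) the joint tail at $\rho=0$ exceeds $(1-u)^2$ by a factor of order $\{-\log(1-u)\}^{\alpha+1/2}$. We have not examined how these features affect the fit to data.

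Only the criterion for asymptotic independence is free of assumptions on the mixing distribution. We have not described the limit points of $\eta_u$ for mixing tails outside the scope of Proposition \ref{prop:eta}, and under asymptotic independence we have proved the expansion (\ref{LT}) only in the setting of Proposition \ref{prop:sharp}. An extension of that expansion to other Weibull-type tails would show how skewness enters the terms beyond the leading order.

\end{document}
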